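# Limits of Functional Neighborhood Selection for Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional graphical models encode conditional independence among random curves. The guarantees for neighborhood selection in these models assume that the regression of each curve on the others is a Hilbert–Schmidt operator. We study how far the guarantees extend when the curves are recordings of a nondegenerate stationary Gaussian process on a time window. We show that the assumption then holds only if the curves are independent. This is true for almost every window, and for every window above a sharp smoothness threshold. The assumption also cannot be dropped. We construct a well-conditioned stationary model on four nodes in which, for every orthonormal basis and every truncation level, a non-neighbor has a larger regression coefficient than a neighbor. For processes with Matérn-type spectra, we give a sharp lower bound on the norm of any approximate regression operator. For these processes and almost every window, we also show that at most $2q$ of the components separated by $q$ nodes can depend on those nodes through time lags.

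## 1 Introduction

In neuroscience, finance and environmental monitoring, functional observations often arise by recording an ongoing multivariate signal for a fixed time. Resting-state fMRI is a typical case. No stimulus fixes the time origin, so a stationary process is a natural working model.

A functional graphical model joins two curves when they are conditionally dependent given all the others (Qiao et al., 2019). Zhao et al. (2021) estimate this graph by extending the neighborhood selection method of Meinshausen and Bühlmann (2006). For each target node, they project all curves onto the same $M$ basis functions, fit a group lasso, and threshold the coefficient matrices. Their theory allows infinite-dimensional curves and a value of $M$ that does not grow with the sample size. Its starting assumption is that every regression operator is Hilbert–Schmidt. They apply the method to resting-state fMRI, emphasize its ability to detect dependence across different times, and leave the best choice of basis open.

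We ask whether a weaker assumption or a better basis can extend this theory to stationary recordings. We obtain four results.

1. The Hilbert–Schmidt assumption forces the graph to be empty. Weakening it to boundedness admits only separable covariances (Theorem 1).
2. Without the assumption, the recovery guarantee can fail for every basis, truncation level and threshold, even if these are chosen with knowledge of the distribution (Theorem 2).
3. If the spectral density decays like $|\xi|^{-2\alpha}$, approximating a lagged regression to accuracy $\eta$ requires an operator of norm at least $c\eta^{-(2\alpha-1)}$. The exponent is attained (Theorem 3).
4. For the same processes, the window restricts the graph itself. Under the equivalence assumption of Waghmare et al. (2023), the graph can be a tree only if it is a path (Theorem 4 and Corollary 1).

The last two results hold for almost every window length.

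### 1.1 Related Work

Hilbert–Schmidt regression conditions also appear in Lee et al. (2023), and functional neighborhood selection has recently been extended by Mapelli et al. (2026). It is known that such conditions can fail. For rational spectra, optimal filters on a finite interval contain delta functions at the endpoints (Zadeh and Ragazzini, 1950). Kneip and Liebl (2020) show that the optimal reconstruction of one part of a curve from another is generally not an integral operator. Waghmare et al. (2023) raise this objection to neighborhood selection, and assume instead that the joint law is equivalent to the product of its marginals.

These are the results closest to Theorem 1. They identify situations in which the condition fails. Theorem 1 shows that it fails for every dependent process in a nonparametric class, however smooth or weak the dependence, and Theorem 3 quantifies the failure.

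Zapata et al. (2022) point out that truncation can change a functional graph. Theorem 2 gives a lower bound on this effect that is uniform over all bases and increases with $M$.

When a stationary process is observed on the whole line, its graph is determined by the inverse spectral density and can be arbitrary (Dahlhaus, 2000; Dey et al., 2022). We know of no earlier restriction like Theorem 4 for a finite window.

Our proofs use two classical ideas. Comparing a finite-window solution with its shift is the displacement method for Toeplitz systems (Kailath et al., 1979). Varying the window is central to the theory of Krein and de Branges (de Branges, 1968; Dym and McKean, 1976), which also underlies the construction in Proposition 1.

### 1.2 Notation

Let $[p]=\{1,\dots,p\}$, and let $\mathbf e_k$ be the $k$th coordinate vector. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a function. The operator, Frobenius and Hilbert–Schmidt norms carry the subscripts op, F and HS.

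We set $\tau_su=u(\cdot-s)$ and $\hat u(\xi)=\int e^{-it\xi}u(t)\,dt$. The Sobolev space $H^r$ of real, possibly vector-valued, distributions on $\mathbb R$ has norm $\|u\|_{(r)}^2=\int(1+\xi^2)^r|\hat u|^2\,d\xi$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the process and the window. They never depend on the basis or on $M$.

### 1.3 Outline of the Paper

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. Appendices A and B contain the proofs.

## 2 Model and Methodology

### 2.1 Functional Graphical Model on a Window

Throughout, $g=(g_1,\dots,g_p)$ is a centered, mean-square continuous, stationary Gaussian process on $\mathbb R$, with
$$K(t)=\mathbb E[g(t)g(0)^\top]=\int e^{it\xi}\,\mathcal F(d\xi).$$
Let $F$ be the density of the absolutely continuous part of $\mathcal F$. We observe $n$ independent copies of $g$ on $\mathcal T=[-T,T]$, with each curve regarded as an element of $\mathbb H=L^2(\mathcal T)$. All conditioning refers to this window. The conditional independence graph is $G_T$, and $\mathscr N_j$ is the neighborhood of node $j$.

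For $S\subseteq[p]$, let $P_T^S$ be the orthogonal projection onto
$$\mathcal H_T^S=\overline{\operatorname{span}}\{g_k(t):k\in S,\ t\in\mathcal T\}.$$
We call $g_j$ *concurrent on $S$* if there is a constant $b\in\mathbb R^S$, possibly zero, such that
$$P_T^Sg_j(t)=b^\top g_S(t)\qquad\text{for all }t\in\mathcal T.$$
Otherwise $g_j$ is *lagged on $S$*.

The model is *well conditioned* if
$$\Big\|\sum_kx_k\Big\|^2\asymp\sum_k\|x_k\|^2\qquad\text{for all }x_k\in\mathcal H_T^{\{k\}},\tag{1}$$
that is, if its correlation operator is boundedly invertible. In that case there is a unique decomposition $\mathbb E[g_j(t)\mid g_{-j}]=\sum_{k\ne j}x_{jk}(t)$ with $x_{jk}(t)\in\mathcal H_T^{\{k\}}$, and $k\in\mathscr N_j$ exactly when $x_{jk}\not\equiv0$.

Condition (1) also gives $\mathcal H_T^S\cap\mathcal H_T^{S'}=\mathcal H_T^{S\cap S'}$. This yields the intersection property of conditional independence, and hence the global Markov property (Lauritzen, 1996, Theorem 3.7).

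### 2.2 Functional Neighborhood Selection

Fix a target $j$ and orthonormal $\phi_1,\dots,\phi_M\in\mathbb H$. Let $\mathbf a_k=(\int g_k\phi_m)_{m\le M}$ be the score vector of node $k$, with sample copies $\mathbf a_{ik}$. The estimator of Zhao et al. (2021) is
$$(\hat B_k)_{k\ne j}\in\arg\min\Big\{\frac1{2n}\sum_{i=1}^n\Big|\mathbf a_{ij}-\sum_{k\ne j}B_k\mathbf a_{ik}\Big|^2+\lambda_n\sum_{k\ne j}\|B_k\|_{\rm F}\Big\},$$
$$\hat{\mathscr N}_j=\{k:\|\hat B_k\|_{\rm F}>\epsilon_n\}.$$
We write $B_{k,M}$ for the population coefficients, defined by $\mathbb E[\mathbf a_j\mid\mathbf a_{-j}]=\sum_{k\ne j}B_{k,M}\mathbf a_k$.

Node $j$ has a bounded (or Hilbert–Schmidt) regression operator if $\mathbb E[g_j\mid g_{-j}]=\mathscr Bg_{-j}$ for a bounded (or Hilbert–Schmidt) operator $\mathscr B:\mathbb H^{p-1}\to\mathbb H$. Assumption 1 of Zhao et al. is the following.

**Condition (HS).** Every node has a Hilbert–Schmidt regression operator.

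Under (HS) and conditions on moments, score covariances and signal strength, their fixed-basis theorem asserts that $\mathbb P(\hat{\mathscr N}_j=\mathscr N_j)\to1$. It applies to every sufficiently large fixed $M$, with $\lambda_n\to0$ and a suitable threshold.

## 3 Theoretical Results

### 3.1 Hilbert–Schmidt and Bounded Regression Operators

**Assumption A.** The matrix $F(\xi)$ is positive definite on a set of positive Lebesgue measure.

This excludes purely periodic signals and exact linear relations among the components. It allows band-limited processes and components of different smoothness.

**Theorem 1 (Rigidity).** *Under Assumption A, the following hold for almost every $T>0$. If $\mathbb E|g(t)-g(0)|^2=O(|t|)$ as $t\to0$, they hold for every $T>0$.*

1. *If node $j$ has a bounded regression operator, then $g_j$ is concurrent on $[p]\setminus\{j\}$.*
2. *If node $j$ has a Hilbert–Schmidt regression operator, then $g_j$ is independent of $g_{-j}$ on $\mathcal T$. Thus (HS) holds if and only if the $p$ curves are independent.*
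3. *All nodes have bounded regression operators if and only if the curves split into independent groups, each with covariance $\Sigma\,k(t-s)$ on $\mathcal T$ for some matrix $\Sigma$ and scalar kernel $k$.*

*Proof.* See Appendix A.1.

The smoothness condition covers rational spectral densities, Matérn processes of smoothness at least $1/2$, and all mean-square differentiable processes. For these, a recovery theorem that assumes (HS) applies only to the empty graph. The theorem also shows that Gaussianity alone does not make regression operators bounded, contrary to a remark in Section 2.2 of Zhao et al. (2021).

The smoothness threshold cannot be lowered.

**Proposition 1 (Exceptional Windows).** *Let $\nu\in(0,1)$ and $T>0$, and let $G$ be any graph on $[p]$. There is a stationary Gaussian process that satisfies Assumption A and (HS), with $\mathbb E|g(t)-g(0)|^2=O(|t|^\nu)$ and $G_T=G$.*

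*Proof.* See Appendix A.2.

### 3.2 A Lower Bound for Every Function Basis

Theorem 1 leaves open the possibility that the estimator remains consistent without (HS) when the basis is well chosen. The next example rules this out.

Let $X,X^\circ,Z,N$ be independent centered stationary Gaussian processes. The first two have spectral density $(1+\xi^2)^{-13}$, and the last two have spectral density $(1+\xi^2)^{-1}$. With $L=(1-d^2/dt^2)^3$ and $\delta>0$, set
$$g_1=X,\qquad g_2=LX+LX^\circ,\qquad g_3=Z,\qquad g_4=L^2X+\delta Z+N.\tag{2}$$

**Theorem 2 (Failure for Every Basis).** *For every $T>0$, model (2) is well conditioned and $\mathscr N_4=\{1,3\}$. There is $c_T>0$, depending only on $T$, such that for the target $j=4$, every $M\ge1$ and all orthonormal $\phi_1,\dots,\phi_M\in\mathbb H$,*
$$\|B_{2,M}\|_{\rm F}\ge c_TM^{3/2},\qquad\|B_{3,M}\|_{\rm F}=\delta M^{1/2}.$$
*Suppose that $\delta<c_T$, $M$ is fixed and $\lambda_n\to0$. Let the basis be fixed, or estimated consistently up to signs. Then the probability that there exists a threshold giving $\hat{\mathscr N}_4=\mathscr N_4$ tends to zero.*

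*Proof.* See Appendix A.3.

The model has finite second moments and nonsingular score covariances, so it satisfies Assumptions 2 and 3 of Zhao et al. (2021). Any conditions that replace their Assumptions 1 and 4 must exclude it for every basis.

The graph in (2) is not hard to learn by other means. Consider any well-conditioned model satisfying Assumption A, and any complete orthonormal basis. By martingale convergence, the fitted curve converges to $\mathbb E[g_j\mid g_{-j}]$ in mean square as $M\to\infty$. By (1), each summand converges, so
$$\mathbb E|B_{k,M}\mathbf a_k|^2\longrightarrow\int_{\mathcal T}\|x_{jk}(t)\|^2\,dt.$$
The limit is positive exactly for neighbors. Hence thresholding the variances of the fitted components is consistent for all large fixed $M$. This is how components are measured in sparse additive models (Ravikumar et al., 2009).

### 3.3 The Cost of Approximating the Regression Operator

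One could try to use (HS) only approximately. Define
$$\mathcal R_j(\eta)=\inf\Big\{\|\mathscr B\|_{\rm HS}:\ \mathbb E\big\|\mathscr Bg_{-j}-\mathbb E[g_j\mid g_{-j}]\big\|_2^2\le\eta^2\Big\}.$$

**Assumption B.** The measure $\mathcal F$ is absolutely continuous, and for some $\alpha>1/2$,
$$c(1+\xi^2)^{-\alpha}I\preceq F(\xi)\preceq C(1+\xi^2)^{-\alpha}I.$$

Assumption B implies Assumption A and (1). It imposes no continuity on $F$.

**Theorem 3 (Approximation Rates).** *Under Assumption B, the following hold for almost every $T$ as $\eta\to0$. Let $S=[p]\setminus\{j\}$.*

1. *If $g_j$ is concurrent on $S$ with $b\ne0$, then $\mathcal R_j(\eta)\asymp\eta^{-1/(2\alpha-1)}$.*
2. *If $g_j$ is lagged on $S$, then $\mathcal R_j(\eta)\gtrsim\eta^{-(2\alpha-1)}$. This remains true with the operator norm in place of the Hilbert–Schmidt norm.*
3. *If $\int\xi^2F_{jS}F_{SS}^{-1}F_{Sj}\,d\xi<\infty$, which is automatic for $\alpha>3/2$, then $\mathcal R_j(\eta)\lesssim\eta^{-(2\alpha-1)}$.*

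*Proof.* See Appendix A.4.

For $\alpha>3/2$, every non-isolated node therefore has one of exactly two rates. Smoothness makes concurrent dependence cheaper to approximate and lagged dependence more expensive.

The theorem also limits the trade-off between truncation error and conditioning. Regress the scores of a lagged node $j$ on those of its neighbors, in any basis. Let $\eta_M$ be the root mean squared distance of the fitted curve from $\mathbb E[g_j\mid g_{-j}]$. Let $\kappa(M)$ be the smallest eigenvalue of the covariance of the neighbors' scores. The fitted curve has second moment at least $\kappa(M)\mathcal R_j(\eta_M)^2$ and at most $\mathbb E\|g_j\|_2^2$. Hence
$$\kappa(M)\lesssim\eta_M^{4\alpha-2}\qquad\text{for every basis and every }M.$$
In particular, the factor $\kappa(M)^{-2}$ in the sample size requirement of Zhao et al. (2021) is at least of order $\eta_M^{-(8\alpha-4)}$.

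### 3.4 A Lower Bound on Separators

The last result concerns the graph itself, and so does not depend on the estimator.

**Theorem 4 (Separators).** *Under Assumption B, for almost every $T$ and every $S\subseteq[p]$, at most $2|S|$ connected components of $G_T-S$ contain a node that is lagged on $S$. The bound is attained for every value of $|S|$.*

**Corollary 1.** *Suppose in addition that the cross-correlation operators are compact, meaning that $P_T^{\{k\}}$ is compact on $\mathcal H_T^{\{j\}}$ for $j\ne k$. Then at most $2|S|$ components of $G_T-S$ are adjacent to $S$. In particular, if $G_T$ is a tree, then it is a path.*

*Proof.* See Appendix A.5.

In the terminology of Chvátal (1973), a connected $G_T$ must then be $1/2$-tough. The equivalence assumption of Waghmare et al. (2023) makes the cross-correlation operators Hilbert–Schmidt, so the corollary applies under it. For the processes of Assumption B, that weaker assumption still excludes a star with three leaves at almost every window length.

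## 4 Conclusion

For stationary recordings, the Hilbert–Schmidt theory of neighborhood selection covers only independent curves, apart from exceptional windows for rough processes. No choice of basis extends its guarantee to all well-conditioned stationary models.

Theorem 2 concerns neighborhood recovery with fixed $M$ and a vanishing penalty, which is the regime of the original guarantee. We have not proved failure for every joint sequence $(M_n,\lambda_n)$. Theorem 4 gives a necessary condition on the graph, and a full description of the attainable graphs remains open.

## Appendix A Technical Proofs

We first fix notation used in both appendices. Given $S$, we drop it from $P_T^S$ and $\mathcal H_T^S$, and regard $\mathbb R^S$ as a subspace of $\mathbb R^p$. Functions on $\mathcal T$ are extended by zero. Derivatives are taken in the sense of distributions on $\mathbb R$.

**Weights.** A *weight* is a compactly supported $u\in L^2(\mathbb R)^p$, and we put $g[u]=\int u^\top g$. Then
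$$\langle g[u],g[v]\rangle=\int\hat u^*\,\mathcal F(d\xi)\,\hat v.\tag{3}$$
Under Assumption B we have $\|g[u]\|\asymp\|u\|_{(-\alpha)}$, and we allow every $u\in H^{-\alpha}$ as a weight.

For each real $r$, the space $C_c^\infty(-T,T)$ is dense among the elements of $H^r$ supported in $\mathcal T$ (McLean, 2000, Theorem 3.29). Under Assumption B, therefore, $\mathcal H_T$ consists exactly of the $g[u]$ for which $u\in H^{-\alpha}$ is $\mathbb R^S$-valued and supported in $\mathcal T$.

**Defects.** Let $\psi$ and $\psi'$ be weights. Suppose that
$$P_Tg[\psi]=g[u],\qquad P_Tg[\psi']=g[\dot u]$$
for $\mathbb R^S$-valued weights $u,\dot u$ supported in $\mathcal T$. The *defect* of $\psi$ is $w=u'-\dot u$. For small $h>0$, put
$$w_h=\int_0^h\tau_sw\,ds=u-\tau_hu-\int_0^h\tau_s\dot u\,ds.\tag{4}$$
This is again a weight. Under Assumption B, the defect defines a bounded linear map $\psi\mapsto w(\psi)$ from $H^{1-\alpha}$ to $H^{-1-\alpha}$.

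**Regular windows.** Fix a smooth probability density $\rho$ supported in $[0,1]$, and let $\mathcal D=\{\mathbf e_k\tau_t\rho:k\in[p],\ t\in\mathbb Q\}$. Call $T$ *regular* if, for all $S$ and all $\chi\in\mathcal D$, the function $T'\mapsto\|P_{T'}^Sg[\chi]\|^2$ has a finite derivative at $T$. These countably many functions are monotone, so almost every $T$ is regular.

### A.1 Proof of Theorem 1

*Part 1.* Let $S=[p]\setminus\{j\}$, and let $\mathscr B$ be a bounded regression operator. For $f\in C_c^\infty(-T,T)$, take $\psi=f\mathbf e_j$, $u=\mathscr B^*f$ and $\dot u=\mathscr B^*f'$. Both $u$ and $\dot u$ lie in $L^2$, so $\|w_h\|_2\to0$ by (4).

By Lemma 1, $\|g[w_h]\|$ equals the distance from $g[w_h]$ to $\mathcal H_{T-h}$. The support of $w_h$ outside $[-T+h,T-h]$ has measure at most $3h$ and lies within $2h$ of that interval. On this set, replace $g(t)$ by its value at the nearest endpoint of the interval. The result belongs to $\mathcal H_{T-h}$, so
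$$\|g[w_h]\|\le\sqrt{3h}\,\|w_h\|_2\sup_{|t|\le2h}\big(\mathbb E|g(t)-g(0)|^2\big)^{1/2}.$$
The right side is always $o(\sqrt h)$, and it is $o(h)$ under the smoothness condition.

Lemma 1 now gives $w=0$ for regular $T$ in the first case, and for every $T$ in the second. Lemma 2 with $r=0$ gives $\mathscr B^*f=fb$ for a constant vector $b$.

*Part 2.* The operator $f\mapsto fb$ is compact only if $b=0$. In that case $g_j$ is uncorrelated with $g_{-j}$ on $\mathcal T$, and hence independent of it. Conversely, independent curves have zero regression operators.

*Part 3.* Collect the concurrent coefficients in a matrix $b$ with zero diagonal, and put $e=(I-b)g$. On $\mathcal T$, the process $e_j$ is uncorrelated with $g_{-j}$. Thus $(I-b)K(t)=D(t)$ is diagonal for $|t|\le2T$, where $D_j$ is the covariance function of $e_j$. Since $K(0)\succ0$, we have $D_j(0)>0$, and so $I-b$ is invertible.

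For $j\ne k$, expanding $e_k$ or $e_j$ gives
$$\langle e_j(t),e_k(s)\rangle=-b_{kj}D_j(t-s)=-b_{jk}D_k(t-s).$$
Hence the zero pattern of $b$ is symmetric, and the $D_j$ are proportional within each connected component of that pattern. Therefore $K=(I-b)^{-1}D$ has the stated form.

Conversely, if a group has covariance $\Sigma k(t-s)$, the ordinary regression coefficients computed from $\Sigma$ give bounded regression operators. ∎

### A.2 Proof of Proposition 1

Rescale time so that $T=\pi$. We first construct a scalar stationary process $U$ and $v\in L^2(\mathcal T)$ such that
$$\textstyle\int v=1,\qquad\langle U(t),U[v]\rangle=\pi\quad\text{for }t\in\mathcal T.\tag{5}$$

For $0<\beta<1$, let
$$S_\beta(z)=\prod_{m\ge0}\Big(1-\frac{z^2}{(m+\beta)^2}\Big)=\frac{\Gamma(\beta)^2}{\Gamma(\beta+z)\Gamma(\beta-z)}.$$
This function is even. The reflection formula and Stirling's formula give
$$|S_\beta(z)|\asymp(1+|z|)^{1-2\beta}|\sin\pi(z-\beta)|\qquad\text{for }\operatorname{Re}z\ge0.\tag{6}$$

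Choose $3/4<\beta<\gamma<1$ with $4-2\beta-2\gamma\ge\nu$, and set
$$\mathsf A(z)=(1-4z^2)S_\gamma(z),\qquad\mathsf B(z)=zS_\beta(z),\qquad\mathsf E=\mathsf A-i\mathsf B.$$
The zeros of $\mathsf A$ and $\mathsf B$ are real and strictly interlace. If both products are truncated at the same index, then $\mathsf B/\mathsf A$ takes the form $\sum_lr_l/(x_l-z)$ with all $r_l$ of one sign. The sign is positive because the derivative at zero is $1$.

Passing to the limit gives $\operatorname{Im}(\mathsf B\bar{\mathsf A})\ge0$ on the closed upper half-plane. There, by (6),
$$|\mathsf E(z)|^2\ge|\mathsf A(z)|^2+|\mathsf B(z)|^2\gtrsim(1+|z|)^{4-4\beta}e^{2\pi\operatorname{Im}z}.\tag{7}$$

Let $f=|\mathsf E|^{-2}$ on $\mathbb R$. This function is positive and even. For large $x$, (6) and (7) give
$$\int_x^{x+1}f\lesssim\int_0^1\frac{ds}{x^{6-4\gamma}\sin^2\pi s+x^{4-4\beta}}\lesssim x^{-(5-2\beta-2\gamma)}.$$
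The exponent $5-2\beta-2\gamma$ lies in $(1,2)$. So $f$ is the spectral density of a Gaussian process $U$ with $\|U(t)-U(0)\|^2\lesssim|t|^{4-2\beta-2\gamma}$.

By (6), $S_\beta$ has exponential type $\pi$ and is square integrable on $\mathbb R$. By the Paley–Wiener theorem, $S_\beta=\hat v$ for a real even $v\in L^2(\mathcal T)$, and $\int v=S_\beta(0)=1$. Since $\mathsf Bf=\operatorname{Im}(1/\mathsf E)$ on $\mathbb R$, for $|t|\le\pi$ we have
$$\langle U(t),U[v]\rangle=\operatorname{Im}\ \mathrm{p.v.}\!\int\frac{\cos tx}{x\,\mathsf E(x)}\,dx=\operatorname{Im}\frac{\pi i}{\mathsf E(0)}=\pi.$$
Here (7) allows us to close the contour in the upper half-plane. This proves (5).

Now choose $\Sigma\succ\pi I$ such that the off-diagonal support of $\Sigma^{-1}$ is $G$. Let $U_1,\dots,U_p$ be independent copies of $U$, and let $\vartheta\sim N(0,\Sigma-\pi I)$ be independent of them. Put $g_j(t)=U_j(t)+\vartheta_j$. Then $F=fI$, so Assumption A holds.

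By (5), the vector $m=(g_j[v])_j$ has law $N(0,\Sigma)$. Also by (5), the curves $g_j-m_j=U_j-U_j[v]$ on $\mathcal T$ are independent of $m$ and of each other. Hence $G_T=G$. Moreover, $\mathbb E[g_j\mid g_{-j}]$ is the constant curve $\mathbb E[m_j\mid m_{-j}]$, which is given by a bounded operator of rank at most one. ∎

### A.3 Proof of Theorem 2

The spectral density of (2) has the form $\Lambda(\xi)\Gamma\Lambda(\xi)$, where $\Lambda(\xi)$ is positive and diagonal and $\Gamma\succ0$ is constant. By (3), this gives (1) and makes all score covariances nonsingular. Since $\mathbb E[g_4\mid g_{-4}]=L^2g_1+\delta g_3$, we have $\mathscr N_4=\{1,3\}$. Since $Z$ is independent of $(X,X^\circ,N)$, we have $B_{3,M}=\delta I$.

We will show that $\operatorname{tr}B_{2,M}\ge c_TM^2$. The norm bound then follows from $\operatorname{tr}B\le\sqrt M\|B\|_{\rm F}$.

*Step 1: a trace inequality.* Write $\ell(\xi)=(1+\xi^2)^3$ and $\mu(\xi)=(1+\xi^2)^{-13}$. With $z=(\hat\phi_1,\dots,\hat\phi_M)^\top$, define the real symmetric matrices
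$$W_k=\int\ell^k\,zz^*\mu\,d\xi,\qquad0\le k\le3.$$
Replacing the $\phi_m$ by another real basis of their span conjugates $B_{2,M}$ and preserves its trace. We may therefore assume $W_0=I$. Put
$$A=W_1\succeq I,\qquad R=W_2-A^2\succeq0,\qquad Q=W_3-W_2A-AW_2+A^3.$$

The residual of $\mathbf a_2$ given $\mathbf a_1$ is $\mathbf a_2-A\mathbf a_1$. Its covariance is $2W_2-A^2=A^2+2R$. The cross-covariance of $\mathbf a_4$ with this residual is $W_3-W_2A=Q+AR$. Thus
$$B_{2,M}=(Q+AR)(A^2+2R)^{-1}.$$
Because $(A^2+2R)^{-1}\preceq A^{-2}$,
$$\operatorname{tr}\big[AR(A^2+2R)^{-1}\big]=\tfrac12\operatorname{tr}\big[A^3\big(A^{-2}-(A^2+2R)^{-1}\big)\big]\ge0.$$

The Gram matrix of the entries of $z$ and $(\ell I-A)z$ in $L^2(\ell\mu\,d\xi)$ is
$$\begin{pmatrix}A&R\\R&Q\end{pmatrix}.$$
It is positive semidefinite, so $Q\succeq RA^{-1}R$. With $\theta=\|A\|_{\rm op}\ge1$, we obtain
$$\operatorname{tr}B_{2,M}\ge\frac{\operatorname{tr}Q}{\theta^2+2\|R\|_{\rm op}}\ge\frac{\|R\|_{\rm op}^2}{\theta\,(\theta^2+2\|R\|_{\rm op})}.\tag{8}$$

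*Step 2: a consequence of the finite window.* There is $C_0=C_0(T)$ such that
$$\sup_\xi|\hat\phi(\xi)|^2\mu(\xi)\le C_0\int|\hat\phi|^2\mu\qquad\text{for all }\phi\in\mathbb H.\tag{9}$$
To see this, let $y$ be the convolution of $\phi$ with $t^{12}e^{-t}\mathbf 1_{t>0}/12!$, so that $|\hat y|^2=|\hat\phi|^2\mu$. The function $y$ vanishes on $(-\infty,-T)$. On $(T,\infty)$ it is $e^{-t}$ times a polynomial of degree at most $12$. Cauchy–Schwarz on $\mathcal T$, and equivalence of norms on this finite-dimensional space of tails, give $\int|y|\le C\|y\|_2$. Plancherel's theorem now yields (9).

For every real unit vector $x$, the function $q_x=|x^\top z|^2\mu$ is therefore a probability density bounded by $C_0$.

*Step 3: a lower bound on $\theta$.* Taking $x$ parallel to $\operatorname{Re}z(\xi)$, and then to $\operatorname{Im}z(\xi)$, shows that $|z|^2\mu\le2C_0$. This function has integral $M$, so at least half of its mass lies in $|\xi|\ge M/(8C_0)$. Hence
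$$\theta\ge\frac{\operatorname{tr}A}{M}=\frac1M\int\ell|z|^2\mu\ge\frac12\Big(\frac M{8C_0}\Big)^6.$$

*Step 4: a lower bound on $R$.* Let $x$ be a unit eigenvector of $A$ with eigenvalue $\theta$. Then $x^\top Rx=\int(\ell-\theta)^2q_x$. Write $\theta=(1+\xi_0^2)^3$ with $\xi_0\ge0$, and let $d=\min\{1,1/(8C_0)\}$. The set where $\big||\xi|-\xi_0\big|<d$ has $q_x$-mass at most $1/2$. Outside it,
$$|\ell(\xi)-\theta|\ge\theta^{2/3}|\xi^2-\xi_0^2|\ge\theta^{2/3}\,d\max\{d,\xi_0\}\ge d^2\theta^{5/6}/\sqrt2.$$
Thus $\|R\|_{\rm op}\ge d^4\theta^{5/3}/4$.

The right side of (8) increases with $\|R\|_{\rm op}$. Since $\theta\ge1$, Steps 3 and 4 give
$$\operatorname{tr}B_{2,M}\ge c\,\theta^{1/3}\ge c_TM^2.$$

*Step 5: the estimator.* For a fixed or consistently estimated basis, the sample covariance of the scores converges in probability to a nonsingular limit. Changes of sign in the basis do not affect Frobenius norms. The optimality conditions of the group lasso differ from the normal equations by $O(\lambda_n)$, so $\|\hat B_k\|_{\rm F}\to\|B_{k,M}\|_{\rm F}$ in probability.

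If $\delta<c_T$, then $\|\hat B_2\|_{\rm F}>\|\hat B_3\|_{\rm F}$ with probability tending to one. On this event, every threshold that keeps node 3 also keeps node 2. ∎

### A.4 Proof of Theorem 3

Let $T$ be regular.

*Part 1.* Let $(\sigma_m,\varphi_m)$ be the eigenpairs of the covariance operator on $\mathcal T$ with spectral density $(1+\xi^2)^{-\alpha}$. Then $\sigma_m\asymp m^{-2\alpha}$ (Widom, 1963). By Assumption B, the squared error of $\mathscr B=(\mathscr B_k)_{k\in S}$ is comparable to
$$\sum_{k\in S}\sum_m\sigma_m\|(\mathscr B_k-b_k)\varphi_m\|_2^2.$$
Fix $k$ with $b_k\ne0$. At most $4\|\mathscr B\|_{\rm HS}^2/b_k^2$ indices satisfy $\|\mathscr B_k\varphi_m\|_2\ge|b_k|/2$. The squared error is therefore at least $c(1+\|\mathscr B\|_{\rm HS}^2)^{1-2\alpha}$. This order is attained by taking each $\mathscr B_k$ to be $b_k$ times the projection onto the leading eigenfunctions.

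*Part 2.* Since $g_j$ is lagged, Lemma 2 with $r=-\alpha$ shows that $w(f\mathbf e_j)\ne0$ for some $f\in C_c^\infty(-T,T)$ with $\|f\|_2=1$. By Lemma 3(c), for small $h$,
$$\operatorname{dist}(P_Tg_j[f],\mathcal H_{T-h})\ge c\sqrt h.$$
Let $\mathscr B$ have error at most $\eta$, and put $v=\mathscr B^*f$. Then $\|g[v]-P_Tg_j[f]\|\le\eta$.

Let $v_+=v\mathbf 1_{[T-h,T]}$, and fix an integer $m\ge\alpha$. For small $h$, the difference $v_+-(1-\tau_{-h})^mv_+$ is supported in $[-T+h,T-h]$. Since $|1-e^{ih\xi}|^m\le2^m|h\xi|^\alpha$,
$$\|(1-\tau_{-h})^mv_+\|_{(-\alpha)}\le Ch^\alpha\|v\|_2.$$
The left endpoint is treated in the same way, so $\operatorname{dist}(g[v],\mathcal H_{T-h})\le Ch^\alpha\|v\|_2$. Combining the three estimates gives
$$c\sqrt h\le\eta+Ch^\alpha\|\mathscr B\|_{\rm op}.$$
The choice $h=(2\eta/c)^2$ proves the claim.

*Part 3.* The projection of $g_j(t)$ onto the closed span of $g_S$ on the whole line is $g[\tau_t\psi]$ for some $\psi\in H^{-\alpha}$. This process has spectral density $F_{jS}F_{SS}^{-1}F_{Sj}\le F_{jj}$. The hypothesis therefore says that $\psi\in H^{1-\alpha}$, and it holds whenever $\alpha>3/2$.

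Write $P_Tg_j(t)=P_Tg[\tau_t\psi]=g[u_t]$. Using a fixed smooth cutoff, split $u_t=u_t^-+u_t^+$ with supports in $[-T,T/2]$ and $[-T/2,T]$, respectively. For a smooth cutoff $\chi$,
$$\chi u-\tau_h(\chi u)=\chi(u-\tau_hu)+(\chi-\tau_h\chi)\tau_hu.$$
Lemma 3(d) thus gives, uniformly in $t$,
$$\|u_t^\pm\|_{(-\alpha)}\le C,\qquad\|u_t^\pm-\tau_hu_t^\pm\|_{(-\alpha)}\le C\sqrt{|h|}.\tag{10}$$
Taking $h=2^{-k}$ shows that
$$\int_{2^k\le|\xi|\le2^{k+1}}|\hat u_t^\pm|^2\le C2^{k(2\alpha-1)},\qquad k\ge0.$$

Let $\rho_h=h^{-1}\rho(\cdot/h)$ and $v_t=\rho_h*u_t^-+\rho_h(-\,\cdot)*u_t^+$. For small $h$, this function is supported in $\mathcal T$. By (10), $\|v_t-u_t\|_{(-\alpha)}\le C\sqrt h$. The dyadic bound and the rapid decay of $\hat\rho$ give $\|v_t\|_2^2\le Ch^{1-2\alpha}$.

The integral operator with kernel $(t,s)\mapsto v_t(s)$ therefore has error $O(\sqrt h)$ and Hilbert–Schmidt norm $O(h^{1/2-\alpha})$. Take $h=c\eta^2$. ∎

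### A.5 Proofs of Theorem 4 and Corollary 1

*The bound.* A subset of $\mathbb R$ has at most countably many points that are isolated from the left, and there are finitely many graphs on $[p]$. Almost every $T$ is therefore regular and admits a sequence $h_n\downarrow0$ with $G_{T-h_n}=G_T$. Fix such a $T$.

Suppose that $j_1,\dots,j_m$ are lagged on $S$ and lie in distinct components of $G_T-S$, with $m>2|S|$. By Lemma 2, there are $\psi_i=f_i\mathbf e_{j_i}$ with $f_i\in C_c^\infty(-T,T)$ and $w(\psi_i)\ne0$.

For large $n$, all the $f_i$ are supported in $[-T+h_n,T-h_n]$. The global Markov property on both windows then gives, for $i\ne l$,
$$\langle P_Tg[\psi_i],P_Tg[\psi_l]\rangle=\langle g[\psi_i],g[\psi_l]\rangle=\langle P_{T-h_n}g[\psi_i],P_{T-h_n}g[\psi_l]\rangle.$$
So the vectors $(P_T-P_{T-h_n})g[\psi_i]$ are pairwise orthogonal.

By Lemma 3(a), some nontrivial combination $\psi=\sum_ic_i\psi_i$ has $w(\psi)=0$. Orthogonality and Lemma 3(c) give
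$$\|(P_T-P_{T-h_n})g[\psi]\|^2=\sum_ic_i^2\,\|(P_T-P_{T-h_n})g[\psi_i]\|^2\ge ch_n.$$
By Lemma 3(b), the left side is $O(h_n^2)$. This is a contradiction.

*Sharpness.* Let $X,N_1,N_3$ be independent with covariance $e^{-|t|}$. Put $g_2=X$ and
$$g_1(t)=\int_0^\infty e^{-s}X(t-s)\,ds+N_1(t),\qquad g_3(t)=\int_0^\infty e^{-s}X(t+s)\,ds+N_3(t).$$
The transfer matrix from $(N_1,X,N_3)$ to $g$ and its inverse are bounded, so Assumption B holds with $\alpha=1$.

Since $X$ is Markov, $g_1$ and $g_3$ are conditionally independent given $g_2$ on every window. Their cross-covariances with $g_2$ are positive and continuously differentiable, so they are not multiples of $e^{-|t|}$ near zero. Both nodes are therefore lagged on $\{2\}$. Taking $q$ independent copies attains the bound with $|S|=q$.

*The corollary.* Suppose that $j\notin S$ and that $g_j$ is concurrent on $S$ with $b\ne0$. Choose $f_m\in\mathbb H$ such that the variables $y_m=g_j[f_m]$ are orthonormal. Then $\|f_m\|_{(-\alpha)}\asymp1$, and compactness gives
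$$c\le\|g[f_mb]\|^2=\langle y_m,g[f_mb]\rangle\le C\sum_{k\in S}\|P_T^{\{k\}}y_m\|\longrightarrow0.$$
This is impossible, so every concurrent node has $b=0$.

A component of $G_T-S$ without lagged nodes is thus independent of $g_S$. By the global Markov property, it is independent of all the remaining curves, and so has no edge to $S$. Finally, in a tree, removing a vertex of degree at least three leaves at least three components adjacent to it. ∎

## Appendix B Useful Lemmas

**Lemma 1.** *Let Assumption A hold, and let $w$ be a defect. Then $g[w_h]$ belongs to $\mathcal H_{T+h}$ and is orthogonal to $\mathcal H_{T-h}$. If $w\ne0$, then $\|g[w_h]\|\ge ch$ for small $h$. If in addition $T$ is regular, then $\|g[w_h]\|\ge c\sqrt h$ for small $h$. Here $c>0$ may depend on $w$.*

*Proof.* The weight $w_h$ is $\mathbb R^S$-valued and supported in $[-T,T+h]$, so $g[w_h]\in\mathcal H_{T+h}$. Since $\psi-\tau_h\psi=\int_0^h\tau_s\psi'\,ds$, we can rewrite (4) as
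$$w_h=(u-\psi)-\tau_h(u-\psi)-\int_0^h\tau_s(\dot u-\psi')\,ds.$$
Both $g[u-\psi]$ and $g[\dot u-\psi']$ are orthogonal to $\mathcal H_T$. By stationarity, their shifts by $s\in[0,h]$ are orthogonal to $\mathcal H_{T-h}$. This proves the first claim.

Define the continuous functions
$$\Phi_k(t)=\int e^{-it\xi}\hat\rho(\xi)\,\hat w(\xi)^*\mathcal F(d\xi)\,\mathbf e_k,\qquad k\in[p].$$
The integrals converge because $\hat w$ has polynomial growth. If all the $\Phi_k$ vanish, then $\hat\rho\,\hat w^*F=0$ almost everywhere. Both $\hat\rho$ and $\hat w$ are entire, so Assumption A forces $w=0$.

If $w\ne0$, we can therefore choose $k$ and a rational $t$ with $\Phi_k(t)\ne0$. For $\chi=\mathbf e_k\tau_t\rho\in\mathcal D$ and small $h$, (3) gives
$$ch\le\Big|\int_0^h\Phi_k(t-s)\,ds\Big|=|\langle g[w_h],g[\chi]\rangle|\le\|g[w_h]\|\,\|(P_{T+h}-P_{T-h})g[\chi]\|.$$
The last factor is bounded. Its square equals $\|P_{T+h}g[\chi]\|^2-\|P_{T-h}g[\chi]\|^2$, which is $O(h)$ when $T$ is regular. ∎

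**Lemma 2.** *Let $r\in\mathbb R$. Let $\mathscr U$ be a linear map from $C_c^\infty(-T,T)$ to $\mathbb R^S$-valued distributions supported in $\mathcal T$. Suppose that $\|\mathscr Uf\|_{(r)}\le C\|f\|_{(r)}$ and $(\mathscr Uf)'=\mathscr U(f')$ for all $f$. Then $\mathscr Uf=fb$ for a constant $b\in\mathbb R^S$.*

*Proof.* Let $f$ be supported in $[t_1,t_2]\subset(-T,T)$. The map $s\mapsto\tau_{-s}\mathscr U\tau_sf$ has derivative zero on $(-T-t_1,T-t_2)$. Thus $\tau_s\mathscr Uf=\mathscr U\tau_sf$ is supported in $\mathcal T$ for all such $s$. It follows that $\mathscr Uf$ is supported in $[t_1,t_2]$.

Every derivative of $\mathscr Uf$ lies in $H^r$, with norm controlled by the same derivative of $f$. Hence $\mathscr Uf$ is smooth, and $f\mapsto(\mathscr Uf)(0)$ is a distribution. A function that vanishes near zero splits into parts supported on either side of zero, so this distribution is supported at $\{0\}$. It therefore has the form $\sum_{k\le m}b_kf^{(k)}(0)$.

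Localizing and translating gives $\mathscr Uf=\sum_{k\le m}b_kf^{(k)}$. Apply the norm bound to $f(t)\cos\omega t$ and let $\omega\to\infty$. This shows that $b_k=0$ for $k\ge1$. ∎

**Lemma 3.** *Let Assumption B hold. For $\psi\in H^{1-\alpha}$, write $P_Tg[\psi]=g[u]$ and $d_h(\psi)=\|(P_T-P_{T-h})g[\psi]\|$. The following hold for small $h$.*

*(a) The map $\psi\mapsto w(\psi)$ has rank at most $2|S|$.*

*(b) If $w(\psi)=0$, then $d_h(\psi)=O(h)$.*

*(c) If $T$ is regular and $w(\psi)\ne0$, then $d_h(\psi)\ge c_\psi\sqrt h$ for some $c_\psi>0$.*

*(d) If $T$ is regular, then $\|u-\tau_hu\|_{(-\alpha)}\le C\sqrt h\,\|\psi\|_{(1-\alpha)}$, uniformly in $\psi$.*

*Proof.* (a) It suffices to show that a defect $w$ vanishes if it satisfies the $2|S|$ conditions $\int w=\int tw=0$. Under these conditions, $w=v''$ for some $v\in H^{1-\alpha}$ supported in $\mathcal T$.

Differentiation is skew-symmetric for the form (3). So for every $\mathbb R^S$-valued $\chi\in C_c^\infty(-T,T)$,
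$$\langle g[v'],g[\chi']\rangle=\langle g[u],g[\chi']\rangle+\langle g[\dot u],g[\chi]\rangle=\langle g[\psi],g[\chi']\rangle+\langle g[\psi'],g[\chi]\rangle=0.$$
Letting $\chi\to v$ in $H^{1-\alpha}$ gives $g[v']=0$. Hence $v'=0$ and $w=0$.

(b) Here $u'=\dot u$, so $u\in H^{1-\alpha}$. With a smooth cutoff, write $u=u^-+u^+$ with supports in $[-T,T/2]$ and $[-T/2,T]$. The weight $\tau_hu^-+\tau_{-h}u^+$ is supported in $[-T+h,T-h]$ and is within $O(h)$ of $u$ in $H^{-\alpha}$. The claim follows because $d_h(\psi)=\operatorname{dist}(g[u],\mathcal H_{T-h})$.

(c) Both $P_{T-2h}g[\psi]$ and its shift by $h$ lie in $\mathcal H_{T-h}$. By Lemma 1, $g[w_h]$ is orthogonal to this space. So (4) gives
$$\|g[w_h]\|\le2d_{2h}(\psi)+h\|g[\dot u]\|.\tag{11}$$
Now apply the lower bound in Lemma 1.

(d) For $\psi\in\operatorname{span}\mathcal D$, regularity gives $d_{2h}(\psi)=O(\sqrt h)$. By (11), $\|w_h\|_{(-\alpha)}=O(\sqrt h)$ for these $\psi$.

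The span of $\mathcal D$ is dense in $H^{1-\alpha}$, because $\hat\rho\ne0$ almost everywhere. The defect map is continuous and has finite rank, so it maps this span onto its whole range. Expanding in a basis of the range gives
$$\|w_h\|_{(-\alpha)}\le C\sqrt h\,\|w\|_{(-1-\alpha)}\le C'\sqrt h\,\|\psi\|_{(1-\alpha)}$$
for every $\psi\in H^{1-\alpha}$. The claim now follows from (4). ∎
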